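# Approximate sparsity of closed-shell Hartree–Fock minimizers in localized bases, with no gap assumption

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear-scaling methods for electronic structure rely on the density matrix being close to a sparse matrix. At zero temperature this is usually deduced from a spectral gap. We prove that in closed-shell Hartree–Fock theory it follows from local minimality. We consider neutral, connected molecules with separated nuclei and a bounded number of exponentially localized orthonormal basis functions per atom. At every local minimizer, the squared entries beyond distance $R$ add up to $O(R^{-1/4})$ per row on average, uniformly in the size of the molecule. The bound improves to $O(R^{-1/2})$ for bulk clusters. For solutions that are also stable under spin polarization it is $O(R^{-1}\log R)$, the free-electron rate up to the logarithm. The estimates extend to approximate second-order stationary points, up to distances fixed by the tolerance. The main step is a power-law bound on the spatial overlap of occupied and virtual states near the Fermi level.

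**Keywords** Hartree–Fock · Density matrix · Sparsity · Second-order optimality conditions · Inexact restoration · Coulomb gap

## 1 Introduction

A closed-shell Hartree–Fock calculation describes the $2N$ electrons of a molecule by $N$ doubly occupied orbitals. Once an orthonormal basis of $K$ atom-centered functions is chosen, the unknown is the density matrix $X$, and the problem reads

$$\text{Minimize } f(X)\quad\text{subject to}\quad X\in\mathcal G=\{X\in\mathbb R^{K\times K}: X=X^T=X^2,\ \operatorname{Tr}X=N\}. \tag{1}$$

The energy $f$ is quadratic, and $F=\frac12\nabla f(X)$ is the Fock matrix.

Francisco, Martínez, Martínez and Pisnitchenko [1] solve (1) by an Inexact Restoration (IR) method that needs no eigenvalues. They ask for methods that preserve the sparsity of $X$ and $F$ and remain efficient when there is no gap between the eigenvalues $N$ and $N+1$ of $F$. These two goals are compatible only if the solution itself is nearly sparse in the absence of a gap. This is the question studied here.

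Decay of the density matrix is a form of Kohn's nearsightedness principle [2, 3], and it underlies linear-scaling algorithms [4]. Benzi, Boito and Razouk [5] proved general exponential bounds, uniform in the system size, for sparse Hamiltonians with a uniform gap or at positive temperature. In random models a mobility gap suffices [6]. For metals at zero temperature, algebraic decay has been computed in model systems (see [4, 5]). Some recent algorithms replace sparsity by low-rank structure [7, 8].

For a linear objective there is no uniform decay at all. The spectral projector of a tridiagonal matrix can keep a fixed fraction of its weight at distances of order $K$ ([9] and Example 7.1 below).

We show that the exchange term of the Hartree–Fock energy rules this out. Let $r_{pq}$ be the distance between the centers of the basis functions $p$ and $q$, and define

$$T_R(X)=\frac1K\sum_{r_{pq}>R}X_{pq}^2 .$$

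Suppose that the molecule is neutral, its nuclei are separated, and the basis is exponentially localized with boundedly many functions per atom (Assumptions A1 and A2 of Sect. 2). Theorems 6.1 and 6.2 give the following bounds for **every local minimizer** of (1) and every $R\ge1$.

| Additional hypothesis | Bound on $T_R(X)$ |
|---|---|
| Connected molecule, A3(1) | $CR^{-1/4}$ |
| Sheet, A3(2) | $CR^{-\delta}$ for each $\delta<1/2$ |
| Bulk cluster, A3(3) | $CR^{-1/2}$ |
| $X$ stable under spin polarization, any geometry | $CR^{-1}\log(2R)$ |

The constants do not depend on $K$. We assume no gap, periodicity, randomness or Aufbau property. As a consequence, for any $\epsilon>0$, each of these minimizers lies within $\epsilon\sqrt K$, in the Frobenius norm, of an exactly feasible matrix with $O(K)$ nonzero entries. We know of no earlier size-independent decay estimate for general Hartree–Fock minimizers that avoids a spectral hypothesis.

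It is known that exchange tends to remove states from the Fermi level. It is the mechanism behind Lieb's variational principle [10] and behind the theorem of Bach, Lieb, Loss and Solovej [11], by which spin-unrestricted minimizers have a positive gap. That theorem gives no size-independent gap and does not cover (1). Ghimenti and Lewin [12] proved qualitative results of this kind for crystals. For the electron gas, see Overhauser's instability [13] and its quantitative analysis [14]. Efros and Shklovskii [15] predicted a soft "Coulomb gap" for localized electrons from stability under one-electron moves, and such a gap is seen in Hartree–Fock simulations [16]. Theorem 5.1 is a rigorous estimate of this type, with smaller exponents than they predict.

The idea of the proof is the following. The positive part of the second derivative of $f$ is dominated by a quadratic form of rank $O(K)$, whereas the negative exchange part acts on all matrix entries. If many occupied and virtual states near the Fermi level overlap in space, there are so many low-energy tangent directions that one of them has negative curvature. The count resembles the rank bounds of semidefinite programming [17]. The classical $f$-sum rule then converts the scarcity of such states into decay of $X$. Since $F$ is itself nonlocal through $X$, this last step is a recursion over length scales.

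In the spin-stable case the count is replaced by a Stoner-type inequality. That argument is a matrix analogue of the perimeter estimates of Cinti, Serra and Valdinoci for stable nonlocal minimal surfaces [18].

The sections have the following contents:

- Section 2: the problem, the assumptions and the notion of stable point.
- Section 3: estimates for the two-electron integrals.
- Section 4: the Fock matrix at stable points.
- Section 5: states near the Fermi level.
- Section 6: the decay theorems.
- Section 7: sparse feasible approximations and two examples.
- Section 8: limitations and open questions.

**Notation**

- $\langle P,Q\rangle=\operatorname{Tr}(P^TQ)$, and $\|\cdot\|_F$ is the associated norm.
- $C$ and $c$ are positive constants that depend only on the parameters $A,d,\delta$ of Sect. 2. We write $u\lesssim v$ for $u\le Cv$.
- $D(\rho,\sigma)=\iint\rho(x)\sigma(y)|x-y|^{-1}dx\,dy$. This form is positive definite.
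- $\Delta=\{1,2,4,\dots\}$.
- A *grid of side $s$* is a partition of $\mathbb R^3$ into cubes $y+sm+[0,s)^3$, $m\in\mathbb Z^3$. The average over $y\in[0,s)^3$ is denoted by $\mathbb E_s$.
- For a cube $B$, $I_B$ is the diagonal projector onto the indices whose centers lie in $B$.

## 2 Matricial problem and stable points

The nuclei have positions $y_j\in\mathbb R^3$ and charges $z_j\ge1$. The basis functions $\chi_1,\dots,\chi_K\in H^1(\mathbb R^3)$ are real and orthonormal in $L^2$. Each $\chi_p$ is attached to a nucleus, whose position we call $x_p$. We set $r_{pq}=|x_p-x_q|$ and $L=1+\max r_{pq}$, and we exclude the trivial case $N=K$. Fix $A\ge1$.

**Assumption A1** The molecule is neutral, $\sum_jz_j=2N$. Distinct nuclei are at distance at least $1/A$. The number $K_j$ of basis functions attached to nucleus $j$ satisfies $z_j/2\le K_j\le A$.

**Assumption A2** For all $p$ and almost all $x$, $\ |\chi_p(x)|+|\nabla\chi_p(x)|\le Ae^{-|x-x_p|/A}$.

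These two assumptions are in force in Sects. 3–6. The second is the usual situation after Löwdin orthonormalization of Gaussian or Slater orbitals with a uniformly well-conditioned overlap matrix; see [5, Sect. 9]. Some results also use one of the following conditions, where $d\in\{1,2,3\}$.

**Assumption A3($d$)** For $1\le r\le L$, every ball of radius $r$ centered at a nucleus contains at least $r^d/A$ nuclei.

Every molecule connected by bonds of bounded length satisfies A3(1), with a constant that depends only on that bound. Sheets and solid clusters of regular shape satisfy A3(2) and A3(3), respectively. Under A3($d$) we put

$$\delta=\tfrac14\ \text{ if } d=1,\qquad \delta\in(0,\tfrac12)\text{ arbitrary if } d=2,\qquad \delta=\tfrac12\ \text{ if } d=3. \tag{2}$$

For a $K\times K$ matrix $Q$, write $Q(x,y)=\sum Q_{pq}\chi_p(x)\chi_q(y)$ and $\rho_Q(x)=Q(x,x)$. The Coulomb and exchange matrices are

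$$J(Q)_{pq}=D(\chi_p\chi_q,\rho_Q),\qquad W(Q)_{pq}=\sum_{p',q'}D(\chi_p\chi_{p'},\chi_q\chi_{q'})Q_{p'q'} .$$

Their quadratic forms are

$$\mathcal D(Q)=D(\rho_Q,\rho_Q),\qquad \mathcal W(Q)=\langle W(Q),Q\rangle=\iint\frac{Q(x,y)^2}{|x-y|}\,dx\,dy .$$

Let $H$ be the matrix of $-\frac12\nabla^2-\sum_jz_j|x-y_j|^{-1}$. The energy in (1) and the Fock matrix are

$$f(X)=2\langle H,X\rangle+2\mathcal D(X)-\mathcal W(X),\qquad F=H+2J(X)-W(X).$$

The tangent space $\mathcal S(X)$ at $X\in\mathcal G$ consists of the matrices $Q=Z+Z^T$ with $Z=(I-X)ZX$. The feasible curve $X(t)=e^{t(Z-Z^T)}Xe^{-t(Z-Z^T)}$ equals $X+tQ+t^2(I-2X)Q^2+O(t^3)$. Hence

$$f(X(t))=f(X)+2t\langle F,Q\rangle+t^2h_X(Q)+O(t^3),$$

where

$$h_X(Q)=2\langle F,(I-2X)Q^2\rangle+2\mathcal D(Q)-\mathcal W(Q).$$

The form $h_X$ is exactly the quadratic part of the tangent subproblem of the IR method [1, (58)–(59)].

**Definition 2.1** Let $0\le\eta\le1$. A matrix $X\in\mathcal G$ is *$\eta$-stable* if

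$$\|FX-XF\|_F\le\eta^{3/2}\sqrt K\qquad\text{and}\qquad h_X(Q)\ge-\eta\|Q\|_F^2\quad\text{for all }Q\in\mathcal S(X).$$

It is *$\eta$-spin-stable* if, in addition, $h_X(Q)-2\mathcal D(Q)\ge-\eta\|Q\|_F^2$ for all $Q\in\mathcal S(X)$.

Every local minimizer of (1) is $0$-stable. When $\eta=0$ we read $1/\eta=\infty$.

The form $h_X-2\mathcal D$ is the coefficient of $t^2$ in the unrestricted Hartree–Fock energy when the two spin components follow $X(t)$ and $X(-t)$. Thus $0$-spin-stability is the triplet stability of Čížek and Paldus [19]. It holds at every closed-shell local minimizer of the unrestricted energy.

## 3 Estimates for the two-electron integrals

Put $g_p(x)=(1+|x-x_p|)^{-1}$. By A1 and A2,

$$\sum_pg_p^4\lesssim1,\qquad \sum_qe^{-cr_{pq}}\lesssim1,\qquad |\chi_p\chi_q|+|\nabla\chi_p||\nabla\chi_q|\lesssim e^{-cr_{pq}}g_p^{10}. \tag{3}$$

For a bounded function $\psi$ with $\nabla\psi\in L^2$, let $\alpha_p(\psi)^2=\int|\nabla\psi|^2g_p^4$. Then $\sum_p\alpha_p(\psi)^2\lesssim\|\nabla\psi\|_2^2$.

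The first lemma controls the Coulomb energy of a sum of neutral localized charges.

**Lemma 3.1** *If $\int\varphi=0$ and $|\varphi|\le g_p^{10}$, then $|\int\varphi\psi|\lesssim\alpha_p(\psi)$. If $\sigma=\sum_p\varphi_p$, where $\int\varphi_p=0$ and $|\varphi_p|\le t_pg_p^{10}$, then $D(\sigma,\sigma)\lesssim\sum_pt_p^2$.*

*Proof* Let $B_s$ be the ball of radius $s$ about $x_p$. Since $\int\varphi=0$, we may assume that $\psi$ has mean zero on $B_1$. For $s\ge1$, the Poincaré inequality on $B_s$ gives

$$\int_{B_s}|\psi|\lesssim s^4\|\nabla\psi\|_{L^2(B_s)}\lesssim s^6\alpha_p(\psi).$$

Multiplying by $s^{-10}$ and summing over $s\in\Delta$ proves the first claim.

For the second, take $\psi=\sigma*|x|^{-1}$, so that $\|\nabla\psi\|_2^2=4\pi D(\sigma,\sigma)$. Then

$$D(\sigma,\sigma)\lesssim\sum_pt_p\alpha_p(\psi)\lesssim\Big(\sum_pt_p^2\Big)^{1/2}D(\sigma,\sigma)^{1/2}.\qquad\square$$

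Next we compare the exchange energy with the form

$$\mathcal N(Q)=\sum_{p,q}\frac{Q_{pq}^2}{1+r_{pq}} .$$

**Lemma 3.2** *For every matrix $Q$ we have $\mathcal N(Q)\lesssim\mathcal W(Q)$. Moreover, if a positive function $\omega$ satisfies $\omega(r)\le(1+|r-r'|)^6\omega(r')$ for all $r,r'\ge0$, then*

$$\sum_{p,q}\omega(r_{pq})(1+r_{pq})^2W(Q)_{pq}^2\lesssim\sum_{p,q}\omega(r_{pq})Q_{pq}^2. \tag{4}$$

*In particular, $\|W(Q)\|_F\lesssim\|Q\|_F$.*

*Proof* By orthonormality and the Cauchy–Schwarz inequality,

$$Q_{pq}^2\lesssim\iint|\chi_p(x)||\chi_q(y)|\,Q(x,y)^2\,dx\,dy .$$

Also, $|x-y|\,g_p(x)g_q(y)\le1+r_{pq}$ and $\sum_p|\chi_p|/g_p\lesssim1$. Dividing by $1+r_{pq}$ and summing gives the first claim.

Since $D(g_p^{10},g_q^{10})\lesssim(1+r_{pq})^{-1}$, (3) yields

$$(1+r_{pq})|W(Q)_{pq}|\lesssim\sum_{p',q'}e^{-cr_{pp'}-cr_{qq'}}|Q_{p'q'}|.$$

Square this inequality and apply Cauchy–Schwarz. Then use $\omega(r_{pq})\le(1+r_{pp'}+r_{qq'})^6\omega(r_{p'q'})$ and sum over $p,q$. This gives (4). $\square$

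The following lemma bounds the positive part of the interaction by a form of small rank. The decomposition of the Coulomb kernel over scales follows the idea of Fefferman and de la Llave [20].

**Lemma 3.3** *There are $c_0,C_0>0$ and $s_0\in\Delta$, depending only on $A$, such that the form*

$$\mathcal B(Q)=\mathbb E_{s_0}\sum_B\|I_BQI_B\|_F^2+\sum_{s\in\Delta}\frac1s\,\mathbb E_s\sum_B(\operatorname{Tr}I_BQ)^2$$

*satisfies, for every symmetric $Q$,*

$$2\mathcal D(Q)-\mathcal W(Q)\le C_0\mathcal B(Q)-c_0\mathcal N(Q). \tag{5}$$

*Furthermore, $\operatorname{rank}\mathcal B\lesssim K$.*

*Proof* Fix a real Schwartz function $\zeta$ with $\int\zeta=1$ whose Fourier transform is supported in the unit ball. Write $\rho_Q=\rho_1+\sum_p\varphi_p$, where

$$\rho_1=\sum_pQ_{pp}\zeta(\cdot-x_p),\qquad \varphi_p=\sum_qQ_{pq}\chi_p\chi_q-Q_{pp}\zeta(\cdot-x_p).$$

By orthonormality, $\int\varphi_p=0$. Lemma 3.1 applies with $t_p=C\sum_qe^{-cr_{pq}}|Q_{pq}|$. With $v(k)=\sum_pQ_{pp}e^{-ik\cdot x_p}$, we obtain

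$$\mathcal D(Q)\lesssim\int_{|k|\le1}\frac{|v(k)|^2}{|k|^2}\,dk+\sum_{p,q}e^{-cr_{pq}}Q_{pq}^2. \tag{6}$$

The Fourier transform of the indicator of $[0,s)^3$ has modulus at least $cs^3$ for $|k|\le1/s$. By Plancherel's theorem,

$$\mathbb E_s\sum_B(\operatorname{Tr}I_BQ)^2=s^{-3}\int_{\mathbb R^3}\big(\operatorname{Tr}I_{y+[0,s)^3}Q\big)^2dy\ \ge\ cs^3\int_{|k|\le1/s}|v(k)|^2dk .$$

Dividing by $s$ and summing over $s\in\Delta$ shows that the integral in (6) is at most $C\mathcal B(Q)$.

By Lemma 3.2 we can choose $c_0$ with $\mathcal W\ge2c_0\mathcal N$. For a large constant $r_0$, the terms of the last sum in (6) with $r_{pq}>r_0$ contribute at most $c_0\mathcal N(Q)$ to $2\mathcal D(Q)$. Take $s_0\ge4r_0$. Two points at distance at most $r_0$ lie in the same cube of a random grid of side $s_0$ with probability at least $1/2$. So the remaining terms are at most $C\mathcal B(Q)$, and (5) follows.

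Finally, $\mathcal B$ depends only on the entries with $r_{pq}\le\sqrt3s_0$. By A1 there are at most $CK$ of them. $\square$

We shall need traces of such forms on subspaces. Let $P_+$ and $P_-$ be orthogonal projectors with $P_+P_-=0$, and let

$$\mathcal T=\{Z+Z^T: Z=P_+ZP_-\}.$$

An orthonormal basis of $\mathcal T$ is formed by the matrices $(uv^T+vu^T)/\sqrt2$, where $u$ and $v$ run over orthonormal bases of the ranges of $P_+$ and $P_-$. Summing over this basis, we get for any orthogonal projector $e$

$$\begin{aligned}\operatorname{Tr}_{\mathcal T}\big[Q\mapsto\|eQe\|_F^2\big]&=\operatorname{Tr}(eP_+)\operatorname{Tr}(eP_-)+\|P_+eP_-\|_F^2,\\ \operatorname{Tr}_{\mathcal T}\big[Q\mapsto(\operatorname{Tr}eQ)^2\big]&=2\|P_+eP_-\|_F^2 .\end{aligned} \tag{7}$$

Since $\|P_+eP_-\|_F^2\le\operatorname{Tr}(eP_+)\operatorname{Tr}(eP_-)$, it follows that

$$\operatorname{Tr}_{\mathcal T}\mathcal B\le2\,\mathbb E_{s_0}\sum_B\operatorname{Tr}(I_BP_+)\operatorname{Tr}(I_BP_-)+2\sum_{s\in\Delta}\frac1s\,\mathbb E_s\sum_B\|P_+I_BP_-\|_F^2. \tag{8}$$

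## 4 The Fock matrix at stable points

In Sects. 4–6, $X$ is an $\eta$-stable point. Let $G=XF(I-X)+(I-X)FX$, so that $\|G\|_F=\|FX-XF\|_F\le\eta^{3/2}\sqrt K$. Define the level-shifted matrix

$$\widetilde F=F-G+\eta(I-X).$$

It commutes with $X$, and it equals $F$ when $\eta=0$.

Let $u_1,\dots,u_K$ be a common orthonormal eigenbasis of $\widetilde F$ and $X$, and let $\varepsilon_1\le\dots\le\varepsilon_K$ be the eigenvalues of $\widetilde F$. We use the letter $i$ for occupied indices ($Xu_i=u_i$) and $a$ for virtual ones ($Xu_a=0$). For $Z=(I-X)ZX$, put

$$Z_{ai}=u_a^TZu_i,\qquad \Omega(Z)=\sum_{a,i}(\varepsilon_a-\varepsilon_i)Z_{ai}^2 .$$

If $Q=Z+Z^T$, then $(I-2X)Q^2=ZZ^T-Z^TZ$ and $\|Q\|_F^2=2\|Z\|_F^2$. Therefore stability says that

$$2\Omega(Z)+2\mathcal D(Q)-\mathcal W(Q)=h_X(Q)+\eta\|Q\|_F^2\ge0. \tag{9}$$

Together with (5), this gives

$$c_0\mathcal N(Q)\le2\Omega(Z)+C_0\mathcal B(Q). \tag{10}$$

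Define the Fermi level by $\mu=\varepsilon_N$. An index is *misplaced* if it is occupied and larger than $N$, or virtual and at most $N$. There are equally many misplaced indices of each kind, and we call this number $n$. The Aufbau property corresponds to $n=0$. As observed in [1], it cannot be taken for granted in problems of the form (1). The next bound replaces it.

**Theorem 4.1** *Under A1 and A2, every $\eta$-stable point satisfies $n\lesssim\min\{\sqrt K,L\}$.*

*Proof* Let $P_+$ and $P_-$ project onto the misplaced virtual and the misplaced occupied vectors. The associated space $\mathcal T$ has dimension $n^2$, and $\Omega\le0$ on it. Since $\mathcal N(Q)\ge\|Q\|_F^2/L$, (10) gives

$$\|Q\|_F^2\lesssim L\,\mathcal B(Q)\qquad\text{for all }Q\in\mathcal T .$$

Hence $n^2\le\operatorname{rank}\mathcal B\lesssim K$.

Taking traces, we also get $n^2\lesssim L\operatorname{Tr}_{\mathcal T}\mathcal B$. In (8), $\operatorname{Tr}(I_BP_-)\lesssim1$ for cubes of side $s_0$, and $\|P_+I_BP_-\|_F^2\le\operatorname{Tr}(I_BP_+)$ for all cubes. As $\sum_B\operatorname{Tr}(I_BP_+)=n$, we find $\operatorname{Tr}_{\mathcal T}\mathcal B\lesssim n$. Thus $n\lesssim L$. $\square$

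A macroscopic separation of charge could create large electric fields, and hence large off-diagonal entries of $F$. The next lemma shows that stability prevents this.

**Lemma 4.1** *The matrix $F^0=H+2J(X)$ satisfies $\sum_{p\ne q}(1+r_{pq})^4(F^0_{pq})^2\lesssim K$.*

*Proof* Spread each nuclear charge uniformly over the unit ball about its position, and call the resulting density $\rho_0$. By Newton's theorem, the potentials of the nuclei and of $\rho_0$ differ by at most $\sum_jz_j\mathbf 1_{|x-y_j|\le1}|x-y_j|^{-1}$. Put

$$\sigma=2\rho_X-\rho_0,\qquad \psi=\sigma*|x|^{-1},\qquad V_{pq}=\int\psi\chi_p\chi_q .$$

By (3), $F^0=U+V$ with $|U_{pq}|\lesssim e^{-cr_{pq}}$. For $p\ne q$, orthogonality and Lemma 3.1 give $|V_{pq}|\lesssim e^{-cr_{pq}}\alpha_p(\psi)$. It is therefore enough to prove that $D(\sigma,\sigma)\lesssim K$.

Let $X'$ be the diagonal matrix with entry $z_j/(2K_j)$ at each index attached to nucleus $j$. By A1, $0\le X'\le I$ and $\operatorname{Tr}X'=N$. The density $\sigma'=2\rho_{X'}-\rho_0$ is a sum of $K$ neutral localized pieces, so $D(\sigma',\sigma')\lesssim K$ by Lemma 3.1.

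Take $Z=u_au_i^T$ in (9), and let $\phi_a,\phi_i$ be the orbitals with coefficient vectors $u_a,u_i$. By Cauchy–Schwarz and Lemma 3.2,

$$\varepsilon_i-\varepsilon_a\le\mathcal D(Q)=4D(\phi_a\phi_i,\phi_a\phi_i)\le4D(\phi_a^2,\phi_i^2)=4\mathcal W(Z)\le C .$$

If $\mu_0$ is the lowest virtual eigenvalue, it follows that

$$\langle\widetilde F,X-X'\rangle=\sum_i(\varepsilon_i-\mu_0)(1-u_i^TX'u_i)-\sum_a(\varepsilon_a-\mu_0)\,u_a^TX'u_a\le CK .$$

Both $\widetilde F-V=U-W(X)-G+\eta(I-X)$ and $X-X'$ have Frobenius norm at most $C\sqrt K$. Consequently,

$$D(\sigma,\sigma-\sigma')=2\langle V,X-X'\rangle\le CK .$$

Since $2D(\sigma,\sigma')\le D(\sigma,\sigma)+D(\sigma',\sigma')$, we conclude that $D(\sigma,\sigma)\lesssim K$. $\square$

## 5 States near the Fermi level

For $E>0$, define

$$P_+=\sum_{a:\ \varepsilon_a\le\mu+E}u_au_a^T,\qquad P_-=\sum_{i:\ \varepsilon_i\ge\mu-E}u_iu_i^T,\qquad \nu(E)=\sum_p\sqrt{(P_+)_{pp}(P_-)_{pp}} .$$

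Thus $\nu(E)$ measures how much the low virtual states and the high occupied states overlap in space. Let $\mathcal T$ be the space associated with $P_\pm$, and let $\beta=\operatorname{Tr}_{\mathcal T}\mathcal B$. On $\mathcal T$ we have $\Omega(Z)\le E\|Q\|_F^2$, so (10) gives

$$\mathcal N(Q)\lesssim E\|Q\|_F^2+\mathcal B(Q)\qquad\text{for all }Q\in\mathcal T. \tag{11}$$

Let $b\ge2$ be a constant that bounds the number of indices in any cube of side $s_0$.

**Definition 5.1** Let $t>0$. A *$t$-packet of side $s$* consists of a grid of side $s$ and, for each of its cubes $B$, an integer $m_B\ge0$ and an orthogonal projector $e_B\le I_B$ such that

$$\operatorname{rank}e_B\le b\,m_B,\qquad \operatorname{Tr}(e_BP_+)\operatorname{Tr}(e_BP_-)\ge t^2m_B^2. \tag{12}$$

Its *size* is $m=\sum_Bm_B$.

The following counting lemma is the core of the paper.

**Lemma 5.1** *Assume A3($d$) and $1/L\le E\le1$. There is a constant $C_1\ge1$ such that every $t$-packet of side $s\ge1$ with $t\ge C_1\sqrt{Es}$ satisfies*

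$$m^2\lesssim\frac K{t^2}\Big(\frac E{t^2}\Big)^d\min\Big\{K,\ \frac{\beta t^2}E\Big\}. \tag{13}$$

*Proof* We may assume $m>0$. Then (12) forces $t\le b$.

Let $r$ be a positive integer multiple of $s$. Merge the cubes into cubes of side $r$, adding the corresponding integers $m_B$ and projectors $e_B$. By Cauchy–Schwarz, (12) is preserved. For the merged packet, define on $\mathcal T$ the form

$$\Gamma(Q)=\sum_B\|e_BQe_B\|_F^2 .$$

We have $\Gamma(Q)\le\sum_B\|I_BQI_B\|_F^2\le\min\{\|Q\|_F^2,\ 3r\mathcal N(Q)\}$. So the eigenvalues of $\Gamma$ lie in $[0,1]$, and (11) gives a constant $C_2\ge1$ with

$$\Gamma(Q)\le\theta\|Q\|_F^2+C_2r\,\mathcal B(Q),\qquad\text{where }\theta=C_2rE. \tag{14}$$

Set $C_1^2=2b^2C_2$, and choose $r$ as the largest multiple of $s$ for which $\theta\le t^2/(2b^2)$. The hypothesis on $t$ guarantees that $r\ge s$. Moreover, $r$ is comparable to $t^2/E$, and $r\le1/E\le L$.

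Let $\Theta=\sum(\gamma-\theta)$, where the sum runs over the eigenvalues $\gamma>\theta$ of $\Gamma$. By (14), $\mathcal B$ is positive definite on the span of the corresponding eigenvectors. Their number is therefore at most $\operatorname{rank}\mathcal B\lesssim K$. Summing (14) over the same eigenvectors gives $\Theta\le C_2r\beta$. Hence

$$\Theta\lesssim\min\{K,\ r\beta\}. \tag{15}$$

On the other hand, (7) and (12) give $\operatorname{Tr}\Gamma\ge t^2\sum m_B^2$ and $\operatorname{rank}\Gamma\le b^2\sum m_B^2$. Thus

$$\Theta\ge\operatorname{Tr}\Gamma-\theta\operatorname{rank}\Gamma\ge\frac{t^2}2\sum_Bm_B^2 .$$

Select one nucleus in each cube of side $r$ that contains one. The balls of radius $r$ about the selected nuclei have bounded overlap, and each contains at least $r^d/A$ nuclei. So at most $CK/r^d$ cubes have $m_B>0$. By Cauchy–Schwarz, $\Theta\ge ct^2m^2r^d/K$. Comparing with (15) proves (13). $\square$

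**Theorem 5.1** *Under A1, A2 and A3($d$), with $\delta$ as in (2), every $\eta$-stable point satisfies*

$$\nu(E)\lesssim KE^\delta\qquad\text{for all }E\ge1/L .$$

*Proof* Since $\nu(E)\le K$, we may assume $E\le1$. We consider two kinds of lists of nonnegative numbers:

1. For a grid of side $s=s_0$, the numbers $\big(\operatorname{Tr}(I_BP_+)\operatorname{Tr}(I_BP_-)\big)^{1/2}$, one for each cube.
2. For a grid of side $s\in\Delta$, the singular values of all the matrices $P_+I_BP_-$.

All entries are at most $b$. A list of the first kind has at most $K$ nonzero entries.

Let $\bar\nu\le K$ be the supremum of the sums of the lists of the first kind. By Cauchy–Schwarz, $\nu(E)\le\bar\nu$. Writing $I_B$ as a sum of rank-one coordinate projectors and using the triangle inequality for the nuclear norm, we see that a list of the second kind has sum at most $\nu(E)$. So every list has sum at most $\bar\nu$.

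For a given list, let $m(t)$ be the number of entries that are at least $t$. We claim that $m(t)$ is the size of a $t$-packet of side $s$.

For the first kind, take $m_B=1$ and $e_B=I_B$ when the entry of $B$ is at least $t$, and $m_B=0$, $e_B=0$ otherwise.

For the second kind, let $v_j^\pm$, $1\le j\le m_B$, be the left and right singular vectors of $P_+I_BP_-$ with singular values at least $t$. They lie in the ranges of $P_\pm$. Let $e_B$ project onto the span of the $2m_B$ vectors $I_Bv_j^\pm$. Then

$$\operatorname{Tr}(e_BP_\pm)\ge\sum_j|I_Bv_j^\pm|^2,\qquad |I_Bv_j^+|\,|I_Bv_j^-|\ge(v_j^+)^TI_Bv_j^-\ge t .$$

Now (12) follows by Cauchy–Schwarz, and the claim is proved. Thus (13) applies to $m(t)$ whenever $t\ge t_s:=C_1\sqrt{Es}$.

*Case $d=1$.* The first term of the minimum in (13) gives $m(t)\lesssim K\sqrt E/t^2$. Put $t_*=C_1\sqrt{s_0}\,E^{1/4}\ge t_{s_0}$. The sum of a list of the first kind is

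$$\int_0^\infty m(t)\,dt\le Kt_*+\int_{t_*}^\infty m(t)\,dt\lesssim KE^{1/4}.$$

*Case $d\ge2$.* The second term of the minimum gives

$$m(t)\lesssim\sqrt{K\beta/E}\,\big(\sqrt E/t\big)^d\qquad(t\ge t_s). \tag{16}$$

Let $\lambda=1+\log(1/E)$ if $d=2$, and $\lambda=1$ if $d=3$. The sum of the squares of any list of side $s$ is

$$\int_0^b2t\,m(t)\,dt\lesssim\sqrt{Es}\,\bar\nu+\lambda\sqrt{K\beta E}.$$

Here we used $\int m\le\bar\nu$ for $t<t_s$ and (16) for $t\ge t_s$.

These sums of squares are exactly the sums over $B$ in (8). Since $\sum_{s\in\Delta}s^{-1/2}<\infty$, we get $\beta\lesssim\sqrt E\,\bar\nu+\lambda\sqrt{K\beta E}$. Hence

$$\beta\lesssim\sqrt E\,\bar\nu+\lambda^2KE .$$

Finally, for lists of the first kind we integrate $m(t)\le K$ over $t<t_{s_0}$ and (16) over $t\ge t_{s_0}$. This gives

$$\bar\nu\lesssim K\sqrt E+\sqrt{K\beta}\lesssim\lambda K\sqrt E+\big(K\sqrt E\,\bar\nu\big)^{1/2}.$$

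Therefore $\bar\nu\lesssim\lambda K\sqrt E\lesssim KE^\delta$. $\square$

## 6 Decay of the density matrix

We work with a smoothed version of $T_R$. Let $\kappa_R(r)=1-e^{-r^2/(2R^2)}$, which is comparable to $\min\{1,r^2/R^2\}$. Define

$$S(R)=\frac1K\sum_{p,q}\kappa_R(r_{pq})X_{pq}^2,\qquad M(R)=1+\sum_{s\in\Delta,\ s\le R}sS(s).$$

The function $S$ is nonincreasing, and $T_R(X)\lesssim S(R)$.

Let $R\in\Delta$ and $r\ge1$. The largest $s\in\Delta$ with $s\le\min\{r,R\}$ satisfies $s\kappa_s(r)\ge c\min\{1+r,R\}$. Since $\|X\|_F^2\le K$, it follows that

$$\sum_{p,q}\min\{1+r_{pq},R\}\,X_{pq}^2\lesssim KM(R)\qquad(R\in\Delta). \tag{17}$$

We also use the weight $\xi_R(r)=\min\{1,(1+r)/R\}$, for which $\kappa_R\le\xi_R^2\lesssim\kappa_R+R^{-2}$.

Our test directions are tangent projections of slowly varying diagonal matrices. Let $k\in\mathbb R^3$ be a centered Gaussian vector with covariance $R^{-2}I$, and let $\vartheta$ be an independent uniform phase. Put

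$$\Phi=\operatorname{Diag}(\Phi_p),\qquad \Phi_p=\cos(k\cdot x_p+\vartheta),\qquad Z=(I-X)\Phi X .$$

Then $Q=Z+Z^T=X\Phi+\Phi X-2X\Phi X$ is the projection of $\Phi$ onto $\mathcal S(X)$ given in [1, Lemma 3.2]. We have $\mathbb E(\Phi_p-\Phi_q)^2=\kappa_R(r_{pq})$. Since $X^2=X$,

$$\|Z\|_F^2=\tfrac12\sum_{p,q}(\Phi_p-\Phi_q)^2X_{pq}^2,\qquad\text{and so}\qquad \mathbb E\|Z\|_F^2=\tfrac12KS(R). \tag{18}$$

**Lemma 6.1** *If $R\in\Delta$ and $R\le1/\eta$, then*

$$\mathbb E\,\Omega(Z)\lesssim\frac{KM(R)}{R^2},\qquad \mathbb E\|\widetilde F\Phi-\Phi\widetilde F\|_F^2\lesssim\frac K{R^2}.$$

*Proof* In the sum $\sum_i\sum_{j=1}^K(\varepsilon_j-\varepsilon_i)(u_j^T\Phi u_i)^2$, the terms with $j$ occupied cancel in pairs. This gives the $f$-sum rule

$$\Omega(Z)=\operatorname{Tr}(X\Phi\widetilde F\Phi)-\operatorname{Tr}(X\widetilde F\Phi^2)=-\tfrac12\sum_{p,q}(\Phi_p-\Phi_q)^2X_{pq}\widetilde F_{pq}.$$

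Thus $\mathbb E\,\Omega(Z)\le\frac12\sum_{p\ne q}\kappa_R(r_{pq})|X_{pq}||\widetilde F_{pq}|$. Off the diagonal, $\widetilde F=F^0-W(X)-G-\eta X$. We estimate the four contributions.

- By Lemma 4.1, Cauchy–Schwarz and $\kappa_R(r)\le r^2/R^2$, the matrix $F^0$ contributes at most $CK/R^2$.
- Let $\omega(r)=\xi_R(r)^2/(1+r)$. By Cauchy–Schwarz and (4), $W(X)$ contributes at most $C\sum\omega(r_{pq})X_{pq}^2$. Since $\omega(r)\le R^{-2}\min\{1+r,R\}$, (17) bounds this by $CKM(R)/R^2$.
- The matrix $G$ contributes at most $\eta^{3/2}K\sqrt{S(R)}\le KR^{-2}\sqrt{RS(R)}\le KM(R)/R^2$.
- The matrix $\eta X$ contributes at most $\eta KS(R)\le KM(R)/R^2$.

This proves the first bound. For the second,

$$\mathbb E\|\widetilde F\Phi-\Phi\widetilde F\|_F^2=\sum_{p,q}\kappa_R(r_{pq})\widetilde F_{pq}^2\lesssim R^{-2}\sum_{p,q}r_{pq}^2F_{pq}^2+\eta^2K .$$

The last sum is at most $CK$, by Lemma 4.1 and by (4) with $\omega=1$. $\square$

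Decay of $X$ implies faster decay of $F$. Apply Lemma 4.1 to $F^0$, and (4) with $\omega=\xi_R^4/(1+r)^2\le R^{-2}\xi_R^2$ to $W(X)$. For every $R\ge1$ this gives

$$T_R(F)\lesssim R^{-2}\big(S(R)+R^{-2}\big). \tag{19}$$

We can now prove the main result.

**Theorem 6.1** *Assume A1, A2 and A3($d$), and let $\delta$ be as in (2). There is a constant $C=C(A,d,\delta)$ such that every $\eta$-stable point $X$ satisfies*

$$T_R(X)\le CR^{-\delta},\qquad T_R(F)\le CR^{-2-\delta}\qquad\text{for }1\le R\le1/\eta .$$

*In particular, these bounds hold for all $R\ge1$ at every local minimizer of (1).*

*Proof* First let $R\in\Delta$ with $R\le\min\{L,1/\eta\}$. Put $E=\Lambda/R$, where the constant $\Lambda\ge1$ will be chosen below. Then $E\ge1/L$.

By A3($d$), $K\ge L^d/A$. Theorem 4.1 gives $n/K\lesssim K^{-1/2}\lesssim R^{-1/2}$ if $d=1$, and $n/K\lesssim L/K\lesssim R^{-1}$ if $d\ge2$. In all cases,

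$$n/K\lesssim R^{-2\delta}. \tag{20}$$

We divide the pairs $(a,i)$ into three classes, and write $\Sigma_1,\Sigma_2,\Sigma_3$ for the corresponding sums of $Z_{ai}^2$.

The first class consists of the pairs that contain a misplaced index. Each row and each column of $(Z_{ai})$ has norm at most one, so $\Sigma_1\le2n$. For all other pairs, $\varepsilon_i\le\mu\le\varepsilon_a$.

The second class consists of the remaining pairs with $\varepsilon_a-\varepsilon_i\le E$. Their vectors lie in the ranges of the projectors $P_\pm$ of Sect. 5. The singular values of $P_+\Phi P_-$ are at most one, and their sum is at most $\nu(E)$. Hence

$$\Sigma_2\le\|P_+\Phi P_-\|_F^2\le\nu(E).$$

In the third class, $\varepsilon_a-\varepsilon_i>E$. Only the first class can contribute negatively to $\Omega(Z)$. Since $(\varepsilon_a-\varepsilon_i)Z_{ai}=u_a^T(\widetilde F\Phi-\Phi\widetilde F)u_i$, Cauchy–Schwarz gives

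$$E\,\Sigma_3\le\Omega(Z)+\sqrt{2n}\,\|\widetilde F\Phi-\Phi\widetilde F\|_F .$$

Take expectations and use (18), Theorem 5.1 and Lemma 6.1:

$$S(R)\lesssim\frac nK+E^\delta+\frac1E\Big(\frac{M(R)}{R^2}+\frac{\sqrt{n/K}}R\Big).$$

By (20), there is a constant $C_3\ge1$, independent of $\Lambda$, such that

$$M(R)-M(R/2)=RS(R)\le C_3\Lambda^\delta R^{1-\delta}+\frac{C_3}\Lambda M(R).$$

Choose $\Lambda=5C_3$. Then

$$M(R)\le\tfrac54M(R/2)+CR^{1-\delta},\qquad M(1/2)=1 .$$

Since $5/4<\sqrt2\le2^{1-\delta}$, iteration gives $M(R)\lesssim R^{1-\delta}$. Therefore

$$S(R)\lesssim R^{-\delta}. \tag{21}$$

By monotonicity, (21) holds for all real $1\le R\le\min\{L,1/\eta\}$. If $L<R\le1/\eta$, then all $r_{pq}\le L$, and $S(R)\lesssim(L/R)^2S(L)\lesssim R^{-\delta}$. So (21) holds on the whole range $1\le R\le1/\eta$. The theorem follows from $T_R(X)\lesssim S(R)$ and (19). $\square$

For spin-stable points the Coulomb term drops out of the stability inequality. This gives a better exponent and removes the geometric assumption.

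**Theorem 6.2** *Assume A1 and A2. There is a constant $C=C(A)$ such that every $\eta$-spin-stable point $X$ satisfies*

$$T_R(X)\le C\,\frac{\log(2R)}R,\qquad T_R(F)\le C\,\frac{\log(2R)}{R^3}\qquad\text{for }1\le R\le1/\eta .$$

*Proof* Let $R\in\Delta$ with $R\le1/\eta$. By the identity in (9), spin-stability means that $\mathcal W(Q)\le2\Omega(Z)$. Since $\operatorname{Tr}(\Phi Q)=2\|Z\|_F^2$, Lemma 3.2 yields

$$4\|Z\|_F^4=\Big(\sum_p\Phi_pQ_{pp}\Big)^2\le K\sum_pQ_{pp}^2\le K\mathcal N(Q)\lesssim K\,\Omega(Z).$$

By Jensen's inequality, (18) and Lemma 6.1, we obtain $RS(R)\lesssim\sqrt{M(R)}$. Hence

$$\sqrt{M(R)}-\sqrt{M(R/2)}\le\frac{RS(R)}{\sqrt{M(R)}}\lesssim1 .$$

Summing over the scales gives $M(R)\lesssim\log^2(2R)$, and so $S(R)\lesssim R^{-1}\log(2R)$. Monotonicity of $S$ and (19) complete the proof. $\square$

For a free-electron metal in dimension $d$, the entries of the density matrix decay like $r^{-(d+1)/2}$ [4, 5], which corresponds to a tail of order $1/R$. So, under A1 and A2, no arrangement of nuclei produces a spin-stable solution whose tail is heavier than this by more than a logarithm.

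## 7 Sparse feasible approximations and examples

Truncating $X$ destroys feasibility. However, if the truncation is block diagonal, the restoration step of [1] recovers feasibility without fill-in.

**Corollary 7.1** *Under the hypotheses of Theorem 6.1, let $R\in\Delta$ with $R\le1/\eta$. There are a grid of side $R$ and a matrix $Y\in\mathcal G$, block diagonal with respect to that grid, such that*

$$\|X-Y\|_F^2\le CKR^{-\delta}.$$

*The matrix $Y$ has at most $CR^3$ nonzero entries in each row. Under the hypotheses of Theorem 6.2, the same holds with the bound $CKR^{-1}\log^2(2R)$.*

*Proof* A random grid of side $R$ separates $x_p$ from $x_q$ with probability at most $\min\{1,\sqrt3r_{pq}/R\}$. By (17), there is a grid for which $\widehat X=\sum_BI_BXI_B$ satisfies

$$\|X-\widehat X\|_F^2\lesssim KM(R)/R .$$

The projector $Y$ onto orthonormal eigenvectors for the $N$ largest eigenvalues of $\widehat X$ is a nearest point to $\widehat X$ in $\mathcal G$ [1, Proposition 3.1]. Each eigenvector can be chosen inside one block, so $Y$ is block diagonal. Since $X\in\mathcal G$, we have $\|X-Y\|_F\le2\|X-\widehat X\|_F$. The bounds on $S$ in Sect. 6 give $M(R)\lesssim R^{1-\delta}$ and $M(R)\lesssim\log^2(2R)$, respectively. $\square$

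Theorem 6.1 also has an algorithmic reading. Under its assumptions on the molecule, suppose that a feasible iterate has $T_R(X)>CR^{-\delta}$. Taking $\eta=1/R$, we see that either $\|FX-XF\|_F>R^{-3/2}\sqrt K$, or the IR tangent subproblem has a direction with $h_X(Q)<-\|Q\|_F^2/R$. A second-order stopping test with a size-independent tolerance therefore certifies approximate sparsity.

The first example shows that local minimality gives no decay for a linear objective. It is the concentric-singlet chain of [9].

**Example 7.1** For each $N$ there is a tridiagonal matrix $H_N$ of order $2N$, with zero diagonal and off-diagonal entries in $(0,1]$, such that the unique minimizer of $\langle H_N,X\rangle$ on $\mathcal G$ satisfies $|X_{p,2N+1-p}|>0.4$ for all $p$. With $r_{pq}=|p-q|$, this gives $T_R(X)\ge0.08$ for all $R<N$.

Indeed, any such tridiagonal matrix is invertible and has a symmetric spectrum. The minimizer is thus its negative spectral projector, and the claim is clear for $N=1$. The inverse $H_N^{-1}$ has zero diagonal and a nonzero corner entry $\gamma$. Form $H_{N+1}$ by attaching a new first and a new last index with coupling $t$. The Schur complement on the new indices is

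$$-t^2\gamma\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

As $t\to0$, the negative spectral projector of $H_{N+1}$ therefore tends to the direct sum of that of $H_N$ and a $2\times2$ projector with off-diagonal entries $\pm1/2$. The claim follows by induction.

The second example shows that the decay in Theorem 6.1 cannot be exponential. Under A3(1), no exponent $\delta>1$ is possible, even for global minimizers.

**Example 7.2** Place $K\ge3$ nuclei on a line, with a large fixed spacing $\ell$. The two end nuclei have charge 1 and the others have charge 2. Attach to each nucleus a translate of one smooth, normalized, radial function $\chi$ supported in the unit ball.

Here $N=K-1$, so $X=I-vv^T$ with $|v|=1$. By Newton's theorem, $f$ is a quadratic function of the variables $t_p=v_p^2$, which range over the unit simplex. Its quadratic part is the Coulomb energy of $\sum t_p\chi_p^2$, so it is strictly convex. With $v_0=\int\chi^2/|x|$ and $u_0=D(\chi^2,\chi^2)\le v_0$,

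$$\frac{\partial f}{\partial t_p}=-\|\nabla\chi\|_2^2+2z_pv_0-2u_0(1-t_p)+\sum_{q\ne p}\frac{2z_q-4+2t_q}{r_{pq}} .$$

At $t=(\frac12,0,\dots,0,\frac12)$, the two end derivatives are equal. Every interior derivative exceeds them by at least $2v_0-u_0-2/\ell$, which is positive for large $\ell$. So this point is the minimizer, and $X_{1K}^2=1/4$. Hence $T_R(X)=1/(2K)$ for $1\le R<(K-1)\ell$.

## 8 Final remarks

For neutral connected molecules in localized bases, the approximate sparsity on which linear-scaling Hartree–Fock methods rely does not have to be assumed. It follows from the second-order optimality conditions, whether or not the Fock matrix has a gap.

The results have three limitations:

- The bounds are mean-square estimates over the rows of the matrix. They do not control each entry separately.
- The constants depend on the basis through $A$. We make no claim about the complete-basis limit.
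- The theorems concern exact or approximate second-order points. They say nothing about saddle points or early iterates, so they do not by themselves give a linear-time algorithm.

We do not know whether the exponents $1/4$ and $1/2$ are optimal. For connected molecules, Example 7.2 places the best exponent between $1/4$ and $1$. For spin-stable solutions, Overhauser's instability [13] suggests that the decay may be faster than $1/R$. A proof would show that no such solution has metallic decay, for any arrangement of nuclei.
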